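\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SCP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\Csing}{\mathcal{C}_{\mathrm{sing}}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\dd}{\,\mathrm{d}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{Generic Almost Sure Convergence of Zero-Noise Mean-Field Adam}
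\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the mean-field limit, the continuous-time model of Adam is known to approach its set of equilibria when the force is bounded and the averaging rates satisfy a sharp condition.
These equilibria typically form continua, and convergence to one of them has required either a totally disconnected critical set or a \L{}ojasiewicz inequality for distributions.
We prove that convergence is generic without either hypothesis.
For every smooth confining objective, and for an open and dense set of small perturbations of its regularizer, almost every parameter trajectory converges, throughout the sharp range of averaging rates.
The limiting distribution has finitely many atoms, and their number is bounded independently of the initial distribution.
The proof rests on a criterion that compares only equilibria whose atoms have the same weights.
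We also remove the bound on the force in the classical range of averaging rates.
The results apply to regularized two-layer networks, including those with linear output weights and a quadratic penalty, and give convergence with no perturbation for a class of polynomial objectives.
An example shows that the perturbation cannot be omitted in general.
\end{abstract}

\maketitle

\section{Introduction}

Adam \cite{KB} moves each parameter along a running average of its past gradients, normalized by a running average of their squares.
With finitely many parameters, continuous-time models of the method approach the critical set of the objective \cite{BG,BB}.
For most objectives this already gives convergence to a point, because a generic smooth function has isolated critical points and the limit set of a bounded trajectory is connected.
At infinite width, where the state is a distribution of parameters \cite{MMN,CB}, this argument is lost.
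Mass can be divided between two wells in any proportion, so equilibria form continua that survive every small perturbation.
Huffman and Cohen \cite{HC} recently proved that mean-field Adam approaches its set of equilibria, but their theorem leaves open whether it can drift along such a continuum forever.

We show that, for a generic objective, it cannot.
Almost every trajectory converges, and the limit is a finite system of weighted particles.

\subsection{The mean-field differential equation}

Let $Q(\nu)$ be an objective depending on a law $\nu$ on $\RR^d$, and let $G(\nu,x)$ be the associated force at $x$.
We use the model and notation of \cite{HC}.
The position $X_t$, momentum $M_t$, and second-moment variable $V_t$ satisfy
\begin{equation}\label{eq:adam}
	\begin{aligned}
		\dot X_t&=-\frac{M_t}{\sqrt{V_t+\varepsilon}},\\
		\dot M_t&=\rho_1\bigl(G(\mu_t^x,X_t)-M_t\bigr),\\
		\dot V_t&=\rho_2\bigl(G(\mu_t^x,X_t)^2-V_t\bigr).
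	\end{aligned}
\end{equation}
Here $\rho_1,\rho_2,\varepsilon>0$, operations on vectors are coordinatewise, $\mu_t=\Law(X_t,M_t,V_t)$, and $\mu_t^x=\Law(X_t)$.
Only the initial state is random.
A law $\nu$ is \textit{critical} if $G(\nu,\cdot)$ vanishes $\nu$-almost everywhere.

The main theorem of Huffman and Cohen \cite[Theorem~2.9]{HC} concerns forces whose coordinates are bounded by a finite constant $K$, and rates with
\begin{equation}\label{eq:rates}
	\rho_2\leq4\rho_1\left(1+\frac{\varepsilon}{K^2}\right).
\end{equation}
Under integrability and tightness hypotheses, it shows that each limit point of $\mu_t$ has the form $\nu\otimes\delta_0\otimes\delta_0$ with $\nu$ critical.
It gives a single weak limit when the critical laws in the closure of the position orbit form a totally disconnected set.
The range \eqref{eq:rates} is sharp \cite[Proposition~2.11]{HC}.
Convergence of individual trajectories is obtained in \cite[Theorem~2.15]{HC} by assuming a mean-field \L{}ojasiewicz inequality and coercive dissipation.

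\subsection{Main contributions}

We weaken the hypotheses of the convergence theorem and strengthen its conclusion.
\begin{enumerate}
	\item \textit{Pathwise limits and unbounded forces.}
	Theorem~\ref{thm:main} shows that, almost surely, the force and both memory variables tend to zero along every sequence of times at which the position stays bounded.
	This holds on the whole range \eqref{eq:rates}, including its boundary.
	We also allow $K=\infty$, so forces of polynomial growth are covered when $\rho_2\leq4\rho_1$.
	\item \textit{A single limit in the presence of continua.}
	The same theorem requires total disconnectedness only among finitely supported critical laws with \emph{the same weights}, and for the closure of an exceptional set of singular laws.
	This condition is implied by the one in \cite{HC}, and it can be checked by counting zeros of finite-dimensional maps.
	Corollary~\ref{cor:polynomial} deduces almost sure convergence for every polynomial interaction dominated by a confinement $\sum_ix_i^{2q}$.
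	\item \textit{Generic convergence.}
	Theorem~\ref{thm:generic} verifies the condition for $Q(\nu)+\int U\dd\nu$, where $Q$ is any smooth confining objective and $U$ belongs to an open and dense set of small perturbations.
	This set does not depend on the initial law or on $\rho_1,\rho_2,\varepsilon$.
	The state converges almost surely, and the number of atoms of the limit is bounded in terms of the objective alone.
	No convexity, analyticity, or finiteness of the training set is assumed.
\end{enumerate}

Corollary~\ref{cor:networks} applies the last result to two families of two-layer networks.
Example~\ref{ex:double-well} shows that, on an open set of objectives, the critical set contains continua and some orbits admit no \L{}ojasiewicz inequality.
Our results are qualitative.
They give no rate, they do not assert that the limit is a minimizer, and they do not decide whether the particular choice $U=0$ is good for a given network.
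Proposition~\ref{prop:sharp} shows that some smooth objectives must be excluded.

The proof has three parts.
Finite expected dissipation first gives finite dissipation along almost every path, and we deduce that a path eventually avoids any bounded region in which the force stays away from zero.
Small spheres around the atoms of a limit point therefore act as barriers.
They fix the weights locally, so a nonconvergent solution must trace a continuum of critical laws with constant weights.
It remains to exclude such continua by a perturbation.
Morse theory does not suffice, since degenerate zeros appear as the weights vary, and the forces $G(\nu,\cdot)$ may form an infinite-dimensional family.
We instead make all zeros have finite multiplicity.
To do so for an arbitrary compact family, we add a rapidly oscillating potential, on whose length scale each member of the family is close to a polynomial of fixed degree.

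\subsection{Related work}

\textit{Continuous-time models of Adam.}
The energy used below is due to Belotto da Silva and Gazeau \cite{BG}.
Barakat and Bianchi \cite{BB} prove convergence to a point under a \L{}ojasiewicz assumption, and Wang and Ning \cite{WN} study convergence to a point for AdamW.
These works are finite-dimensional.
The closest work to ours is \cite{HC}.
From it we take the estimate of the error caused by a large initial second-moment variable, and the observation that this variable cannot remain at $K^2$ while the force vanishes.
Its proof applies an invariance principle to curves of laws, following \cite{CGW}, whereas we argue along individual paths.

\textit{Mean-field training dynamics.}
The optimality theorems of Chizat and Bach \cite{CB}, and their recent extension by Petit, Poon, and Peyr\'e \cite{PPP}, identify the limit of a gradient flow that is assumed to converge.
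We address the existence of the limit.
Finitely supported equilibria and their local stability were studied for one-dimensional interaction equations by Fellner and Raoul \cite{FR}.

\textit{Nonlocal flows with continua of equilibria.}
The idea of combining control of phase fractions with a nondegeneracy condition comes from scalar models of phase transitions; see Andrews and Ball \cite{AB}, Novick-Cohen and Pego \cite{NP}, and Ball and \c{S}eng\"ul \cite{BS}.
Our criterion is a counterpart for systems with momentum in any dimension, where trajectories are not ordered.
Park and Pego \cite{PP} show that $\partial_tu=-f(u)+\int f(u)$ can fail to converge for cubic $f$, although all its solutions with finitely many values converge.
Convergence of finite particle systems is thus not enough in general.

\textit{Finite multiplicity.}
That infinite multiplicity is a condition of infinite codimension is a theorem of Tougeron \cite{T}, and Lemma~\ref{lem:codim} is an explicit form of the classical argument.
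The rank conditions we use are those underlying the multiplicity operators of Binyamini and Novikov \cite{BN}.
Kergin interpolation was used to treat colliding zeros by Gass and Stecconi \cite{GS} and Ancona and Letendre \cite{AL}.
The additional points here are the treatment of infinite-dimensional families and of perturbations shared by all particles.

\subsection{Organization}

Section~\ref{sec:main} states the results.
Section~\ref{sec:energy} contains the pathwise estimates, and Sections~\ref{sec:omega} and~\ref{sec:generic} prove the two theorems.
Well-posedness for the unbounded examples and the nonconvergent example are treated in Appendices~\ref{sec:wellposed} and~\ref{sec:sharp}.

\section{Model and main results}\label{sec:main}

\subsection{Notation}

We give the space $\SCP(S)$ of Borel probability measures on $S$ the weak topology, metrized by the bounded-Lipschitz distance $\dBL$, and write $\SCP_r(S)$ for the laws with finite $r$th moment.
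The space $C^\infty$ carries the topology of locally uniform convergence of all derivatives; its closed bounded sets are compact by the Arzel\`a--Ascoli theorem.
The space $C_b^\infty(\RR^d)$ consists of the smooth functions for which all the uniform norms $\lVert\cdot\rVert_{C^r}$ are finite, with the topology of these norms.
The closed probability simplex in $\RR^N$ is $\Delta_N$.
A \textit{weight vector} is an element of some $\Delta_N$ with positive entries.
We set
\[
	\alpha\defeq\frac{\rho_2}{4\rho_1},\qquad
	p\defeq\min\left\{\frac12,\frac{2\rho_1}{\rho_2}\right\}.
\]

\subsection{The dynamics and its solutions}

The force is a map $G\colon\mathcal M\times\RR^d\to\RR^d$, continuous in its second argument, where $\mathcal M\subset\SCP(\RR^d)$.
A \textit{solution} is a jointly measurable process $Z_t=(X_t,M_t,V_t)$, $t\geq0$, in $\RR^d\times\RR^d\times[0,\infty)^d$, with $\mu_t^x\in\mathcal M$, almost all of whose paths are locally absolutely continuous and satisfy \eqref{eq:adam}.
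We write $g_t\defeq G(\mu_t^x,X_t)$ and $a_{t,i}\defeq\sqrt{V_{t,i}+\varepsilon}$.

\begin{asmp}\label{asmp:solution}
	The solution has the following properties.
	\begin{enumerate}
		\item \textit{Compactness and growth.}
		The laws $\mu_t^x$ lie in a compact set $\HH\subset\mathcal M$.
		On $\HH\times\RR^d$, the force is jointly continuous and $\lvert G(\nu,x)\rvert\leq C(1+\lvert x\rvert)^\ell$ for some $C,\ell\geq0$.
		\item \textit{Chain rule and lower bound.}
		For each $T>0$, $g\cdot\dot X\in L^1([0,T]\times\Omega)$ and
		\[
			Q(\mu_T^x)-Q(\mu_0^x)=\EE\int_0^Tg_t\cdot\dot X_t\dd t.
		\]
		Moreover, $\inf_{t\geq0}Q(\mu_t^x)>-\infty$.
		\item \textit{Initial integrability.}
		We have $\EE\sum_iM_{0,i}^2(V_{0,i}+\varepsilon)^{-p}<\infty$.
		\item \textit{Averaging rates.}
		Condition \eqref{eq:rates} holds for some $K\in(0,\infty]$ such that, almost surely, $\lvert g_{t,i}\rvert\leq K$ for all $t$ and $i$.
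		For $K=\infty$, it reads $\rho_2\leq4\rho_1$.
	\end{enumerate}
\end{asmp}

The hypotheses of \cite[Theorem~2.9]{HC} imply Assumption~\ref{asmp:solution}, with $\HH$ the closure of $\{\mu_t^x:t\geq0\}$.
Indeed, the chain rule along the solution is established in the proof of \cite[Proposition~3.1]{HC}, and the other conditions are assumed there, with $\ell=0$ and $K<\infty$.

For $U\in C_b^\infty(\RR^d)$, the \textit{perturbed objective} and its force are
\[
	Q_U(\nu)\defeq Q(\nu)+\int U\dd\nu,\qquad
	G_U(\nu,x)\defeq G(\nu,x)+\nabla U(x).
\]

\subsection{Examples}

The first example has a bounded force, while the other two do not.
In the network examples, $x=(u,w)\in\RR\times\RR^{d-1}$, $f_\nu(\xi)=\int\phi(x;\xi)\,\nu(\mathrm dx)$, the target $y(\xi)$ is bounded, $\gamma>0$, and
\[
	Q(\nu)=\frac12\EE_\xi\lvert f_\nu-y\rvert^2+\gamma\int R\dd\nu,\qquad
	G(\nu,x)=\EE_\xi\bigl[(f_\nu-y)\nabla_x\phi(x;\xi)\bigr]+\gamma\nabla R(x).
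\]

\begin{ex}\label{ex:bounded}
	The network of \cite[Section~2.6]{HC} has $d=9$, standard Gaussian inputs, $\phi(x;\xi)=2\tanh(u)\operatorname{erf}(w\cdot\xi)$, and $R(x)=\sqrt{1+\lvert x\rvert^2}-1$.
	Here $\mathcal M=\SCP(\RR^d)$.
\end{ex}

\begin{ex}\label{ex:linear}
	Let the inputs be bounded, with any distribution, and let $\sigma\in C_b^\infty(\RR)$.
	Take $\phi(x;\xi)=u\,\sigma(w\cdot\xi)$, $R(x)=\lvert x\rvert^2/2$, and $\mathcal M=\SCP_2(\RR^d)$.
\end{ex}

\begin{ex}\label{ex:polynomial}
	Let $q,r\geq1$ be integers, and let $W$ be a polynomial on $(\RR^d)^r$, symmetric in its $r$ arguments, of total degree less than $2q$.
	On $\mathcal M=\SCP_{2q}(\RR^d)$, take $\gamma>0$ and
	\[
		Q(\nu)=\gamma\int\sum_{i=1}^dx_i^{2q}\dd\nu+\int W\dd\nu^{\otimes r},\qquad
		G(\nu,x)=2q\gamma x^{2q-1}+r\int\nabla_1W(x,\cdot)\dd\nu^{\otimes(r-1)}.
	\]
	This includes the quartic double well with any quadratic interaction.
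\end{ex}

\begin{prop}\label{prop:wellposed}
	Let $Q$ be as in Example~\ref{ex:linear} or~\ref{ex:polynomial}, let $U\in C_b^\infty(\RR^d)$, and let $\rho_2\leq4\rho_1$.
	From every bounded initial state $Z_0$, there is a unique solution for $Q_U$, and it satisfies Assumption~\ref{asmp:solution}.
\end{prop}

The proof is in Appendix~\ref{sec:wellposed}.

\subsection{First main result: convergence to a single equilibrium}

\begin{defn}
	Let $\CC$ be the set of critical laws in $\mathcal M$, and let $\mathcal S\defeq\{\nu\otimes\delta_0\otimes\delta_0:\nu\in\CC\}$.
	A law $\nu\in\CC$ is \textit{regular} if its support is finite and each of its atoms is an isolated zero of $G(\nu,\cdot)$.
	The other critical laws form the set $\Csing$.
	For a weight vector $\pi\in\Delta_N$, let $\CC_\pi$ be the set of regular critical laws $\sum_{j=1}^N\pi_j\delta_{x_j}$ with $x_1,\ldots,x_N$ distinct.
\end{defn}

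The atoms of a regular law may be degenerate zeros, and they may be saddle points.

\begin{thm}\label{thm:main}
	Let $Z$ be a solution satisfying Assumption~\ref{asmp:solution}.
	Then:
	\begin{enumerate}
		\item Almost surely, for every $R<\infty$,
		\begin{equation}\label{eq:pathwise}
			\lim_{t\to\infty}\mathbf 1_{\{\lvert X_t\rvert\leq R\}}\bigl(\lvert g_t\rvert+\lvert M_t\rvert+\lvert V_t\rvert\bigr)=0.
		\end{equation}
		Every sequence $t_n\to\infty$ has a subsequence along which $\mu_{t_n}$ converges to a law in $\mathcal S$.
		In particular, $\dBL(\mu_t,\mathcal S)\to0$.
		\item If $\overline{\Csing\cap\HH}$ is totally disconnected, and $\CC_\pi\cap\HH$ is totally disconnected for each weight vector $\pi$, then $\mu_t\Longrightarrow\nu_\infty\otimes\delta_0\otimes\delta_0$ for some $\nu_\infty\in\CC$.
		\item If $\mu_t^x$ converges to a regular critical law $\nu_\infty$, then
		\begin{equation}\label{eq:as}
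			(X_t,M_t,V_t)\longrightarrow(X_\infty,0,0)\quad\text{almost surely},\qquad\Law(X_\infty)=\nu_\infty.
		\end{equation}
	\end{enumerate}
\end{thm}

In the setting of \cite{HC}, the set $\CC$ is closed, so all the sets in (ii) lie in $\CC\cap\HH$.
Thus (ii) contains \cite[Theorem~2.9(iii)]{HC}.
The difference is that the union of the sets $\CC_\pi$ may now be connected.
The moment and objective limits of \cite[Theorem~2.9(ii)]{HC} remain available under the hypotheses made there; we do not extend them to unbounded forces.

\begin{cor}\label{cor:polynomial}
	In Example~\ref{ex:polynomial}, let $\rho_2\leq4\rho_1$.
	For every bounded initial state, \eqref{eq:as} holds with a critical law $\nu_\infty$ having at most $(2q-1)^d$ atoms.
\end{cor}

\begin{proof}
	Consider $n$ equations $z_i^{2q-1}=P_i(z)$ in $\RR^n$, where $\deg P_i<2q-1$.
	By induction on the total degree, every polynomial agrees on the solution set with a combination of the $(2q-1)^n$ monomials whose exponents are all less than $2q-1$.
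	Polynomials take arbitrary values on finite sets, so there are at most $(2q-1)^n$ solutions.
	For fixed $\nu$, the equation $G(\nu,x)=0$ has this form with $n=d$.
	Hence every critical law is regular, with at most $(2q-1)^d$ atoms.
	For fixed $\pi\in\Delta_N$, the system $G(\sum_l\pi_l\delta_{x_l},x_j)=0$, $1\leq j\leq N$, has this form with $n=Nd$, so $\CC_\pi$ is finite.
	Apply Proposition~\ref{prop:wellposed} with $U=0$, and then Theorem~\ref{thm:main}.
\end{proof}

\subsection{Sharpness of the criterion}

Neither condition in Theorem~\ref{thm:main}(ii) can be dropped.
Write $\bar\nu$ for the mean of $\nu$.

\begin{prop}\label{prop:sharp}
	Let $d=2$ and $\rho_1,\rho_2,\varepsilon>0$.
	There is $U_0\in C^\infty(\RR^2)$, equal to $\sqrt{1+\lvert x\rvert^2}$ outside a ball, such that each of the objectives
	\[
		Q^{(1)}(\nu)=\int U_0\dd\nu,\qquad
		Q^{(2)}(\nu)=U_0(\bar\nu)+\frac12\int\lvert x-\bar\nu\rvert^2\,\nu(\mathrm dx)
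	\]
	on $\SCP_2(\RR^2)$ has a solution that satisfies Assumption~\ref{asmp:solution} and whose position law does not converge.
	For $Q^{(1)}$, every $\CC_\pi$ is countable.
	For $Q^{(2)}$, the set $\Csing$ is empty.
\end{prop}

\subsection{Second main result: generic convergence}

\begin{asmp}\label{asmp:smooth}
	The set $\mathcal M$ contains all compactly supported laws, and the following hold.
	\begin{enumerate}
		\item \textit{Smoothness in the position.}
		For each closed ball $B$, the fields $G(\nu,\cdot)$ with $\nu\in\SCP(B)$ are gradients and form a bounded subset of $C^\infty(\RR^d;\RR^d)$.
		\item \textit{Smoothness in the particles.}
		For each $N$, the map $(\pi,x_1,\ldots,x_N,x)\mapsto G(\sum_l\pi_l\delta_{x_l},x)$ is the restriction of a smooth map to $\Delta_N\times\RR^{Nd}\times\RR^d$.
		\item \textit{Confinement.}
		There are $c_0>0$ and a closed ball $B$ such that every $\nu\in\mathcal M$ with $\lvert G(\nu,\cdot)\rvert\leq c_0$ $\nu$-almost everywhere has its support in the interior of $B$.
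	\end{enumerate}
\end{asmp}

Set $\mathcal U\defeq\{U\in C_b^\infty(\RR^d):\lVert\nabla U\rVert_\infty<c_0\}$.

\begin{thm}\label{thm:generic}
	Under Assumption~\ref{asmp:smooth}, there is an open and dense set $\mathcal O\subset\mathcal U$ such that, for each $U\in\mathcal O$, some integer $N_U$ has the following properties.
	\begin{enumerate}
		\item Every critical law of $G_U$ is regular and has at most $N_U$ atoms.
		For each weight vector $\pi$, the set $\CC_\pi$ associated with $G_U$ has at most $N_U$ elements.
		\item For all $\rho_1,\rho_2,\varepsilon$, every solution for $Q_U$ that satisfies Assumption~\ref{asmp:solution} obeys
		\[
			(X_t,M_t,V_t)\longrightarrow(X_\infty,0,0)\quad\text{almost surely},
		\]
		where $\Law(X_\infty)$ is a critical law of $G_U$ supported on at most $N_U$ points.
	\end{enumerate}
	The same integer $N_U$ works throughout a neighborhood of $U$.
\end{thm}

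The objective $Q^{(1)}$ of Proposition~\ref{prop:sharp} satisfies Assumption~\ref{asmp:smooth} with $c_0=1/2$, so one cannot take $\mathcal O=\mathcal U$ in general.
The next example shows that the theorem cannot be proved by making the sufficient conditions of \cite[Corollary~2.10 or Theorem~2.15]{HC} generic.
They fail robustly even without interaction.

\begin{ex}\label{ex:double-well}
	Let $d=1$, $\rho_2<4\rho_1$, and $Q(\nu)=\int U_0\dd\nu$, where $U_0'(x)=x(x^2-1)(1+x^2)^{-3/2}$.
	Every mixture of $\delta_{-1},\delta_0,\delta_1$ is critical, while each $\CC_\pi$ is finite.
	A particle starting at $(x,0,0)$ with $0<x<1/4$ has nonincreasing energy and so remains in $\{U_0\leq U_0(x)\}$.
	It therefore converges to $1$.
	The time at which it first reaches $1/4$ tends to infinity as $x\downarrow0$.
	We may thus choose starting points $x_j$ whose trajectories pass from $1/4$ to $1/2$ during disjoint time intervals.
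	Giving $x_j$ the mass $1/(j(j+1))$, we obtain
	\[
		\int_0^\infty\lVert\dot X_t\rVert_{L^2(\Omega)}\dd t\geq\sum_{j\geq1}\frac1{4\sqrt{j(j+1)}}=\infty.
	\]
	The \L{}ojasiewicz inequality assumed in \cite[Theorem~2.15]{HC} would make this integral finite.
	It therefore fails along this orbit for every desingularizing function.
	The three zeros of $U_0'$ are nondegenerate, so the same reasoning applies after any sufficiently $C^2$-small perturbation.
\end{ex}

\subsection{Regularized two-layer networks}

\begin{cor}\label{cor:networks}
	Assumption~\ref{asmp:smooth} holds in Example~\ref{ex:bounded} for every $c_0<\gamma$, and in Example~\ref{ex:linear} for every $c_0>0$.
	For $U\in\mathcal O$, the solution for $Q_U$ exists, is unique, and converges almost surely in each of the following cases:
	\begin{enumerate}
		\item Example~\ref{ex:bounded}, with $\mu_0^x\in\SCP_1(\RR^d)$, $M_0=V_0=0$, and \eqref{eq:rates} for a coordinatewise bound $K$ on $G_U$;
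		\item Example~\ref{ex:linear}, with bounded $Z_0$ and $\rho_2\leq4\rho_1$.
	\end{enumerate}
	In both cases, $f_{\mu_t^x}$ converges pointwise to a network $\sum_j\pi_j\phi(x_j;\cdot)$ with at most $N_U$ neurons.
\end{cor}

\begin{proof}
	The smoothness conditions follow by differentiating under $\EE_\xi$.
	In Example~\ref{ex:bounded}, $f_\nu-y$ and $x\cdot\nabla_x\phi(x;\xi)$ are uniformly bounded.
	Hence $x\cdot G(\nu,x)\geq\gamma\lvert x\rvert-C$, which gives confinement for $c_0<\gamma$.
	The objective $Q_U$ is still, up to a constant, of the form in \cite[Example~2.4]{HC}.
	Existence, uniqueness, and the hypotheses of \cite[Theorem~2.9]{HC} therefore follow from \cite[Proposition~2.3 and Corollary~2.10]{HC}.

	In Example~\ref{ex:linear}, put $\psi_\nu(w)\defeq\EE_\xi[(f_\nu-y)\sigma(w\cdot\xi)]$, so that
	\[
		G(\nu,x)=\bigl(\psi_\nu(w)+\gamma u,\;u\nabla\psi_\nu(w)+\gamma w\bigr).
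	\]
	Suppose that $\lvert G(\nu,\cdot)\rvert\leq c_0$ $\nu$-almost everywhere.
	Integrating the first component against $u\,\nu(\mathrm dx)$ and using $(f_\nu-y)f_\nu\geq-y^2/4$ gives
	\[
		\gamma\int u^2\dd\nu\leq\frac14\EE_\xi y^2+c_0\left(\int u^2\dd\nu\right)^{1/2}.
	\]
	This bounds $f_\nu$, $\psi_\nu$, and $\nabla\psi_\nu$ independently of $\nu$.
	The two components of $G$ then bound first $u$ and then $w$ on the support of $\nu$, proving confinement.
	Proposition~\ref{prop:wellposed} supplies the solution.

	Theorem~\ref{thm:generic} now applies in both cases.
	The outputs converge because $\phi$ is bounded in the first case, and $X_t$ is bounded in $L^2$ in the second (see Appendix~\ref{sec:wellposed}).
\end{proof}

\section{Energy estimates along individual paths}\label{sec:energy}

In this section and the next, $Z$ satisfies Assumption~\ref{asmp:solution}.
The curve $t\mapsto\mu_t^x$ is continuous, so $g$ has continuous paths and $Z$ has $C^1$ paths.
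Variation of constants gives
\begin{equation}\label{eq:voc}
	M_t=e^{-\rho_1t}M_0+\rho_1\int_0^te^{-\rho_1r}g_{t-r}\dd r,\qquad
	V_t=e^{-\rho_2t}V_0+\rho_2\int_0^te^{-\rho_2r}g_{t-r}^2\dd r.
\end{equation}

\subsection{Finite dissipation}

Differentiating along \eqref{eq:adam}, we find
\begin{equation}\label{eq:identity}
	\frac{\mathrm d}{\mathrm dt}\frac{M_{t,i}^2}{2\rho_1a_{t,i}}=-g_{t,i}\dot X_{t,i}-\mathsf d_{t,i},\qquad
	\mathsf d_{t,i}\defeq\frac{M_{t,i}^2\bigl(\varepsilon+(1-\alpha)V_{t,i}+\alpha g_{t,i}^2\bigr)}{a_{t,i}^3}.
\end{equation}
If $\alpha\leq1$, then $\mathsf d_{t,i}\geq0$, and we set $\mathsf r_{t,i}\defeq0$.
If $\alpha>1$, then $K<\infty$ and $\varepsilon\geq(\alpha-1)K^2$.
In that case we set $\mathsf r_{t,i}\defeq(\alpha-1)M_{t,i}^2(V_{t,i}-K^2)_+/a_{t,i}^3$, so that
\begin{equation}\label{eq:corrected}
	\mathsf d_{t,i}+\mathsf r_{t,i}\geq\frac{M_{t,i}^2\bigl((\alpha-1)(K^2-V_{t,i})_++\alpha g_{t,i}^2\bigr)}{a_{t,i}^3}\geq0.
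\end{equation}

\begin{lem}\label{lem:dissipation}
	Almost surely, $\int_0^\infty(\mathsf d_{t,i}+\mathsf r_{t,i})\dd t<\infty$ for every $i$.
\end{lem}

\begin{proof}
	We first bound the error as in \cite[Proposition~3.2]{HC}.
	Let $\alpha>1$, so that $p=2\rho_1/\rho_2<1/2$, and omit the index $i$.
	If $V_0\leq K^2$, then $V_t\leq K^2$ and $\mathsf r\equiv0$.
	Otherwise, put $u=e^{-\rho_2t}V_0$.
	By \eqref{eq:voc},
	\[
		(V_t-K^2)_+\leq u\leq V_t,\qquad M_t^2\leq2M_0^2(u/V_0)^p+2K^2.
	\]
	Changing variables and using $V_0>K^2$ yields
	\[
		\int_0^\infty\mathsf r_t\dd t
		\leq\frac{2(\alpha-1)}{\rho_2}\int_0^\infty\frac{M_0^2V_0^{-p}u^p+K^2}{(u+\varepsilon)^{3/2}}\dd u
		\leq C\left(1+\frac{M_0^2}{(V_0+\varepsilon)^p}\right),
	\]
	which has finite expectation.

	For any $\alpha$, integrate \eqref{eq:identity}, discard the nonnegative kinetic term at time $T$, and take expectations.
	The chain rule gives
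	\[
		\EE\sum_i\int_0^T(\mathsf d_{t,i}+\mathsf r_{t,i})\dd t
		\leq Q(\mu_0^x)-Q(\mu_T^x)+\EE\sum_i\left(\frac{M_{0,i}^2}{2\rho_1a_{0,i}}+\int_0^\infty\mathsf r_{t,i}\dd t\right).
	\]
	Since $p\leq1/2$, the right-hand side is bounded above uniformly in $T$.
	Monotone convergence finishes the proof.
\end{proof}

\subsection{Slow motion}

\begin{lem}\label{lem:slow}
	Almost surely, $\int_t^{t+1}\lvert\dot X_s\rvert\dd s\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
	Fix a path as in Lemma~\ref{lem:dissipation} and a coordinate, which we omit from the notation.
	Put $w\defeq M/a=-\dot X$.

	\emph{The case $\alpha<1$.}
	Here $\mathsf d\geq(1-\alpha)\sqrt\varepsilon\,w^2$, so $w\in L^2(0,\infty)$, and the claim follows from the Cauchy--Schwarz inequality.

	\emph{The case $\alpha=1$.}
	No upper bound on $a$ is available.
	Put $z\defeq\sqrt{\varepsilon+g^2}/a$.
	Then $\mathsf d=aw^2z^2$, so $\int_0^\infty w^2z^2\dd t<\infty$.
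	Since $\rho_2=4\rho_1$,
	\begin{equation}\label{eq:boundary}
		\frac{\dot a}a=2\rho_1(z^2-1),\qquad
		\dot w=\rho_1\left(w+\frac ga-2wz^2\right).
	\end{equation}
	Fix $\eta>0$.
	We have $\lvert g\rvert/a\leq z\leq\eta/2+z^2/(2\eta)$.
	Hence, whenever $\lvert w\rvert\geq\eta$,
	\[
		\frac{\mathrm d}{\mathrm dt}\lvert w\rvert\geq-C_\eta w^2z^2,\qquad
		C_\eta\defeq\rho_1\left(\frac1{2\eta^3}+\frac2\eta\right).
	\]
	Choose $t_0$ with $C_\eta\int_{t_0}^\infty w^2z^2\dd t<\eta$.
	If $\lvert w\rvert\geq2\eta$ at some time after $t_0$, then $\lvert w\rvert>\eta$ from that time on.
	It follows that $\int_0^\infty z^2\dd t<\infty$, and \eqref{eq:boundary} gives $\log a\to-\infty$.
	This contradicts $a\geq\sqrt\varepsilon$.
	Thus $w\to0$.

	\emph{The case $\alpha>1$.}
	Since $\lvert g\rvert\leq K<\infty$, the functions $M$ and $V$ are bounded and Lipschitz on $[0,\infty)$, and $(V-K^2)_+$ decays exponentially.
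	By \eqref{eq:corrected},
	\[
		\int_0^\infty M^2\bigl(\lvert K^2-V\rvert+g^2\bigr)\dd t<\infty.
	\]
	Suppose that $M\not\to0$.
	Then there are $\eta,\tau>0$ and $t_n\to\infty$ with $\lvert M\rvert\geq\eta$ on $I_n=[t_n,t_n+\tau]$.
	Consequently $\int_{I_n}(\lvert K^2-V\rvert+g^2)\dd t\to0$, and the Lipschitz bound gives $\sup_{I_n}\lvert K^2-V\rvert\to0$.
	In the identity
	\[
		V_{t_n+\tau}-V_{t_n}=\rho_2\int_{I_n}(g^2-V)\dd t,
	\]
	the left-hand side tends to zero and the right-hand side to $-\rho_2K^2\tau$.
	This contradiction shows that $M\to0$, and hence $w\to0$.
\end{proof}

\subsection{Vanishing of the force and the memory}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
	By Lemma~\ref{lem:slow} and dominated convergence, for each $s\in\RR$,
	\[
		\dBL(\mu_{t+s}^x,\mu_t^x)\leq\EE\min\{2,\lvert X_{t+s}-X_t\rvert\}\longrightarrow0.
	\]
	Fix a path as in that lemma.
	It satisfies $\lvert X_t-X_s\rvert\leq L(1+\lvert t-s\rvert)$ for some $L$ depending on the path.
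	Let $t_n\to\infty$ with $X_{t_n}$ bounded.
	After passing to a subsequence, $X_{t_n}\to x$ and $\mu_{t_n}^x\Longrightarrow\nu\in\HH$.
	Put $\bar g\defeq G(\nu,x)$.
	Then $g_{t_n+s}\to\bar g$ for every $s\in\RR$, and $\lvert g_{t_n+s}\rvert\leq C(1+\lvert s\rvert)^\ell$ for $s\geq-t_n$, with $C$ independent of $n$ and $s$.
	Dominated convergence in \eqref{eq:voc} gives, for every $s$,
	\[
		M_{t_n+s}\to\bar g,\qquad V_{t_n+s}\to\bar g^2,\qquad
		\dot X_{t_n+s}\to-\frac{\bar g}{\sqrt{\bar g^2+\varepsilon}}.
	\]
	Fatou's lemma on $0\leq s\leq1$ and Lemma~\ref{lem:slow} force $\bar g=0$.
	Thus $(g_{t_n},M_{t_n},V_{t_n})\to0$ along the subsequence, which proves \eqref{eq:pathwise}.

	Since $\HH$ is tight, \eqref{eq:pathwise} implies $(M_t,V_t)\to0$ in probability.
	Every sequence $t_n\to\infty$ has a subsequence with $\mu_{t_n}^x\Longrightarrow\nu\in\HH$, and then $\mu_{t_n}\Longrightarrow\nu\otimes\delta_0\otimes\delta_0$.
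	Along it, $G(\mu_{t_n}^x,\cdot)\to G(\nu,\cdot)$ locally uniformly.
	For $\chi\in C_c(\RR^d)$, bounded convergence and \eqref{eq:pathwise} give
	\[
		\int\chi(x)\lvert G(\nu,x)\rvert\,\nu(\mathrm dx)=\lim_{n\to\infty}\EE\bigl[\chi(X_{t_n})\lvert g_{t_n}\rvert\bigr]=0.
	\]
	Hence $\nu\in\CC$.
\end{proof}

\section{Proof of convergence to a single equilibrium: \texorpdfstring{$\omega$}{omega}-limit analysis}\label{sec:omega}

Let $\omega\defeq\bigcap_{T\geq0}\overline{\{\mu_t^x:t\geq T\}}$.
As a decreasing intersection of nonempty compact connected sets, $\omega$ is nonempty, compact, and connected.
We have just shown that $\omega\subset\CC\cap\HH$.

\subsection{Local conservation of the weights}

We do not assume that the weights converge, since mass might be redistributed between two visits to a limit point.
It is enough to control them during a single departure from that point.

\begin{lem}\label{lem:weights}
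	Suppose that $\nu_*=\sum_{j=1}^N\pi_j\delta_{x_j}\in\omega\cap\CC_\pi$ and $\omega\neq\{\nu_*\}$.
	There are disjoint open balls $B_j\ni x_j$ with the following property.
	Every neighborhood of $\nu_*$ in $\omega$ contains a connected set $\Gamma$, with more than one point, such that
	\[
		\nu(B_j)=\pi_j,\qquad\nu\in\Gamma,\quad1\leq j\leq N.
	\]
\end{lem}

\begin{proof}
	Since the atoms are isolated zeros, we can choose the balls so that $G(\nu_*,\cdot)$ does not vanish on $S\defeq\bigcup_j\partial B_j$.
	By joint continuity, there is $c>0$ such that, for all sufficiently small $r>0$,
	\begin{equation}\label{eq:barrier}
		\lvert G(\nu,x)\rvert\geq c\qquad\text{whenever }x\in S,\ \nu\in\HH,\ \dBL(\nu,\nu_*)\leq r.
	\end{equation}
	Take $r$ so small that the closed $r$-ball about $\nu_*$ in $\omega$ lies in the given neighborhood and is not all of $\omega$.

	Choose $t_n\to\infty$ with $\mu_{t_n}^x\Longrightarrow\nu_*$ and $\dBL(\mu_{t_n}^x,\nu_*)<r$.
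	Let $s_n<\infty$ be the first later time at which this distance equals $r$.
	Let $A_n$ be the event that $X$ meets $S$ during $[t_n,s_n]$.
	By \eqref{eq:pathwise} and \eqref{eq:barrier}, almost surely only finitely many $A_n$ occur, so $\mathbb P(A_n)\to0$.
	Outside $A_n$, the path neither enters nor leaves any $B_j$ during $[t_n,s_n]$.
	Since $\mu_{t_n}^x(B_j)\to\pi_j$, we obtain
	\begin{equation}\label{eq:weights}
		\sup_{t_n\leq t\leq s_n}\lvert\mu_t^x(B_j)-\pi_j\rvert\longrightarrow0.
	\end{equation}

	The nonempty compact connected subsets of a compact metric space form a compact space for the Hausdorff distance \cite[Chapter~IV]{N}.
	Along a subsequence, the sets $\{\mu_t^x:t_n\leq t\leq s_n\}$ therefore converge to a compact connected set $\Gamma\subset\omega$.
	This set lies in the closed $r$-ball about $\nu_*$ and contains both $\nu_*$ and a point at distance $r$.
	Each $\nu\in\Gamma$ is critical, so $\nu(S)=0$ by \eqref{eq:barrier}.
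	The Portmanteau theorem and \eqref{eq:weights} now give $\nu(B_j)=\pi_j$.
\end{proof}

\subsection{Proof of the convergence theorem}

Lemma~\ref{lem:weights} still allows an atom to split inside its ball.
We prevent this by choosing a limit point with a locally maximal number of atoms.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)} and \textup{(iii)}]
	Assume the hypotheses of (ii), and suppose that $\omega$ has more than one point.
	As $\omega$ is connected, the set $O\defeq\omega\setminus\overline{\Csing\cap\HH}$ is nonempty.
	It is open in $\omega$, hence a Baire space, and it consists of regular laws.
	For each $n$, the laws whose support has at most $n$ points form a closed set.
	Indeed, if a law charges $n+1$ disjoint open balls, so do all nearby laws.
	By Baire's theorem, the number of atoms is bounded on some nonempty open set $O'\subset O$.

	Choose $\nu_*\in O'$ with the largest number $N$ of atoms, and let $\pi$ be its weight vector.
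	Lemma~\ref{lem:weights} gives a connected set $\Gamma\subset O'$ with more than one point.
	Each $\nu\in\Gamma$ is supported on at most $N$ points and gives mass $\pi_j>0$ to each of the $N$ disjoint balls $B_j$.
	It thus has exactly one atom in each ball.
	Hence $\Gamma\subset\CC_\pi\cap\HH$, a contradiction.
	So $\omega$ is a single point, and (ii) follows from (i).

	For (iii), the distance from $X_t$ to the finite support of $\nu_\infty$ tends to zero in probability, and hence almost surely along a sequence of times.
	Almost every path therefore has some atom $x_j$ as a limit point.
	If the path does not converge to $x_j$, it meets every sufficiently small sphere about $x_j$ at arbitrarily late times, and so has a limit point on each such sphere.
	By \eqref{eq:pathwise} and joint continuity, these points are zeros of $G(\nu_\infty,\cdot)$.
	This is impossible, because $x_j$ is an isolated zero.
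	Thus $X_t$ converges almost surely, its limit has law $\nu_\infty$, and \eqref{eq:pathwise} gives $(M_t,V_t)\to0$.
\end{proof}

This section uses the dynamics only through the limit of $g_t$ in \eqref{eq:pathwise}.
For the gradient flow $\dot X_t=-G(\mu_t^x,X_t)$, parts (i) and (ii) of Assumption~\ref{asmp:solution} give $\int_0^\infty\lvert\dot X_t\rvert^2\dd t<\infty$ almost surely, and that limit follows by the same use of Fatou's lemma as above.
The conclusions about positions in Theorems~\ref{thm:main} and~\ref{thm:generic} therefore hold for this flow as well.

\section{Proof of the generic convergence theorem}\label{sec:generic}

We first give a condition on Taylor polynomials that bounds the number of zeros of a map, and show that it fails only in high codimension.
We then make two perturbations.
The first bounds the number of atoms of a critical law, and the second bounds the number of critical laws with given weights.

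\subsection{Multiplicity and the number of zeros}

Let $\mathsf P_k$ be the space of real polynomials of degree less than $k$ in $y\in\RR^n$.
For a smooth map $F$ on $\RR^n$, let $T_z^kF$ consist of the terms of degree less than $k$ in the Taylor series of $y\mapsto F(z+y)$.
Given $F\colon\RR^n\to\RR^n$ and $z$, let $I\subset\RR[[y]]$ be the ideal generated by the Taylor series at $z$ of the components of $F$.
With $\mathfrak m=(y_1,\ldots,y_n)$, set
\[
	e_k(F,z)\defeq\dim\RR[[y]]/(I+\mathfrak m^k).
\]
This is the codimension in $\mathsf P_k$ of the range of the linear map
\begin{equation}\label{eq:multiplication}
	\mathsf P_k^n\ni q\longmapsto T_0^k(q\cdot T_z^kF).
\end{equation}
It depends only on $T_z^kF$, and it is unchanged if we dilate $y$ or multiply $F$ by a nonzero constant.
The set
\[
	\Sigma_k\defeq\{P\in\mathsf P_k^n:e_k(P,0)\geq k\}
\]
is defined by the vanishing of minors, so it is a closed algebraic cone.
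These sets are nested, in the sense that
\begin{equation}\label{eq:nested}
	T_z^lF\in\Sigma_l\quad\Longrightarrow\quad T_z^kF\in\Sigma_k,\qquad k\leq l.
\end{equation}
Indeed, if $e_k<k$, then $0=e_0\leq\cdots\leq e_k$ gives $e_j=e_{j+1}$ for some $j<k$, so $\mathfrak m^j\subset I+\mathfrak m^{j+1}$.
Multiplication by powers of $\mathfrak m$ shows that $e_l=e_j<k$ for all $l\geq j$.

\begin{lem}\label{lem:zeros}
	Let $\mathcal K\subset C^\infty(\RR^n;\RR^n)$ and $A\subset\RR^n$ be compact.
	Suppose that, for some $k$, we have $T_z^kF\notin\Sigma_k$ for all $F\in\mathcal K$ and $z\in A$.
	Then there are an integer $N$ and a neighborhood $\mathcal N$ of zero in $C^\infty(\RR^n;\RR^n)$ such that every map in $\mathcal K+\mathcal N$ has at most $N$ zeros in $A$.
\end{lem}

\begin{proof}
	Otherwise, there are maps $F_m\to F\in\mathcal K$ and finite sets $A_m\subset A$ of zeros of $F_m$ with $\#A_m\to\infty$.
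	Pass to a subsequence along which the uniform measures on $A_m$ converge, and let $z$ belong to the support of the limit.
	The number of points of $A_m$ in each neighborhood of $z$ then tends to infinity.
	Thus $F_m$ has $k$ distinct zeros converging to $z$.
	Translate so that $z=0$.

	For nodes $z_0,\ldots,z_{k-1}$ and a smooth function $f$, the Kergin interpolant is
	\[
		\Pi f(y)=\sum_{j=0}^{k-1}\int_{\substack{s\in[0,\infty)^j\\s_1+\cdots+s_j\leq1}}
		D^jf\Bigl(z_0+\sum_{i=1}^js_i(z_i-z_0)\Bigr)[y-z_0,\ldots,y-z_{j-1}]\dd s,
	\]
	where the term $j=0$ is $f(z_0)$.
	It belongs to $\mathsf P_k$ and agrees with $f$ at the nodes \cite{K,MM}.
	Let $\Pi_m$ use the chosen zeros of $F_m$ as nodes.
	The linear map $\mathsf P_k^n\ni q\mapsto\Pi_m(q\cdot F_m)$ takes values among the polynomials vanishing at these nodes.
	Evaluations at $k$ distinct points are linearly independent on $\mathsf P_k$, so its range has codimension at least $k$.
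	The $j$th simplex has volume $1/j!$, so these maps converge to \eqref{eq:multiplication}.
	Rank is lower semicontinuous, and hence $e_k(F,0)\geq k$, a contradiction.
\end{proof}

\subsection{Codimension estimates}

\begin{lem}\label{lem:codim}
	Given integers $n,c\geq1$, define
	\[
		k_1\defeq1,\qquad k_{i+1}\defeq k_i^n+1,\qquad k\defeq k_{c+1},\qquad
		S_i(y)\defeq(y_1^{k_i},\ldots,y_n^{k_i}).
	\]
	For every $P\in\mathsf P_k^n$, there are only finitely many $\lambda\in\RR^c$ with $P+\sum_{i=1}^c\lambda_iS_i\in\Sigma_k$.
\end{lem}

\begin{proof}
	The quotient by the ideal generated by the components of $S_i$ has dimension $k_i^n<k_{i+1}$, so $S_i\notin\Sigma_{k_{i+1}}$.
	For $l>i$, the map $S_l$ is homogeneous of degree at least $k_{i+1}$.
	By \eqref{eq:nested}, every $\lambda$ as in the statement therefore satisfies
	\[
		T_0^{k_{i+1}}P+\sum_{l<i}\lambda_lS_l+\lambda_iS_i\in\Sigma_{k_{i+1}},\qquad1\leq i\leq c.
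	\]
	For fixed $\lambda_1,\ldots,\lambda_{i-1}$, this is an algebraic condition on $\lambda_i$.
	It fails for large $\lambda_i$, since $\Sigma_{k_{i+1}}$ is a closed cone that does not contain $S_i$.
	It thus has finitely many solutions, and induction on $i$ completes the proof.
\end{proof}

We use the following facts about semialgebraic sets \cite[Chapter~4]{D}.
Dimension is preserved under closure, is additive under products, and does not increase under semialgebraic maps.
It is preserved by semialgebraic maps with finite fibers.
In particular, a semialgebraic subset of a vector space has codimension at least $c$ if it meets every translate of some $c$-dimensional subspace in a finite set.

\begin{lem}\label{lem:avoid}
	Let $Y\subset\RR^a\times\RR^b$ be semialgebraic, with fibers $Y_w\subset\RR^b$.
	Let $A\subset\RR^a$ be a Lipschitz image of a compact subset of $\RR^m$.
	If $Y_w$ has codimension greater than $m$ for every $w\in A$, then $\bigcup_{w\in A}Y_w$ is Lebesgue null.
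\end{lem}

\begin{proof}
	By $C^1$ cell decomposition \cite[Chapter~7, Section~3]{D}, $Y$ is a finite union of cells.
	Each cell is built one coordinate at a time, by taking either the graph of a $C^1$ function or a band between two such functions, with infinite endpoints allowed.
	Let $C'\subset\RR^a$ be the projection of one cell.
	Parametrizing the bands in the last $b$ coordinates by $(0,1)$ writes the cell as
	\[
		\{(w,\psi(w,s)):w\in C',\ s\in(0,1)^e\},
	\]
	where $\psi$ is locally Lipschitz and $e$ is the dimension of its fibers.
	If $C'$ meets $A$, then $m+e<b$.
	The set $(A\cap C')\times(0,1)^e$ lies in a Lipschitz image of a subset of $\RR^{m+e}$, so its $b$-dimensional Hausdorff measure is zero.
	The same is true of its image under $\psi$.
\end{proof}

\subsection{Compact families of forces}

Lemma~\ref{lem:avoid} handles families with finitely many parameters.
The next result removes that restriction.

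\begin{prop}\label{prop:frozen}
	Let $\mathcal K\subset C^\infty(\RR^d;\RR^d)$ be a compact set of gradient fields, and let $B\subset\RR^d$ be compact.
	Every neighborhood of zero in $C_b^\infty(\RR^d)$ contains a function $U$ such that, for some $k$,
	\[
		T_z^k(F+\nabla U)\notin\Sigma_k,\qquad F\in\mathcal K,\quad z\in B.
	\]
\end{prop}

\begin{proof}
	It suffices to make $\lVert U\rVert_{C^r}$ arbitrarily small for a given $r$.

	\textit{Step 1: enlarge the exceptional set.}
	Let $\mathsf G_j\subset\mathsf P_j^d$ be the space of gradients of polynomials of degree at most $j$.
	Apply Lemma~\ref{lem:codim} with $n=d$ and $c=\dim\mathsf G_{r+1}+d+1$.
	The resulting $k$ satisfies $k>c>r+1$.
	The maps $S_1,\ldots,S_c$ are linearly independent elements of $\mathsf G_k$, so $\Sigma_k\cap\mathsf G_k$ has codimension at least $c$ in $\mathsf G_k$.
	Consequently, the closed semialgebraic set
	\[
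		\Xi\defeq\overline{(\Sigma_k\cap\mathsf G_k)+\mathsf G_{r+1}}\subset\mathsf G_k
	\]
	has codimension at least $d+1$.
	Taking the closure will make the argument uniform over the unbounded polynomial terms that arise in Step~3.

	\textit{Step 2: choose a periodic profile.}
	Let $\mathsf T$ be the space of functions on $\RR^d$ that are polynomials of degree at most $k$ in $\cos x_1,\sin x_1,\ldots,\cos x_d,\sin x_d$.
	For each $\theta\in\RR^d$, it contains all polynomials of degree at most $k$ in the functions $\sin(x_i-\theta_i)$, which are local coordinates at $\theta$.
	Hence $H\mapsto T_\theta^k\nabla H$ is a linear surjection from $\mathsf T$ onto $\mathsf G_k$.
	Its matrix is polynomial in $(\cos\theta,\sin\theta)$.
	The set
	\[
		\bigl\{\bigl((\cos\theta,\sin\theta),H\bigr):\theta\in\RR^d,\ H\in\mathsf T,\ T_\theta^k\nabla H\in\Xi\bigr\}
	\]
	is therefore semialgebraic, and its fibers have codimension at least $d+1$.
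	Lemma~\ref{lem:avoid}, with $m=d$, gives $H\in\mathsf T$ such that $T_\theta^k\nabla H\notin\Xi$ for all $\theta$.
	Fix a norm on $\mathsf G_k$.
	Since $H$ is periodic and $\Xi$ is closed,
	\begin{equation}\label{eq:gap}
		\eta\defeq\inf_{\theta\in\RR^d}\operatorname{dist}(T_\theta^k\nabla H,\Xi)>0.
	\end{equation}

	\textit{Step 3: rescale.}
	For $\lambda\geq1$, set $U(x)\defeq\lambda^{-r-1}H(\lambda x)$, so that $\lVert U\rVert_{C^r}\leq C/\lambda$.
	Given $F\in\mathcal K$ and $z\in B$, consider the gradient field
	\[
		\widetilde F(y)\defeq\lambda^r(F+\nabla U)(z+y/\lambda)=\lambda^rF(z+y/\lambda)+\nabla H(\lambda z+y).
	\]
	It satisfies $e_k(\widetilde F,0)=e_k(F+\nabla U,z)$.
	The Taylor terms of degree $j$ in $\lambda^rF(z+y/\lambda)$ are gradients and carry the factor $\lambda^{r-j}$.
	Separating the degrees $j\leq r$ from the rest gives
	\[
		T_0^k\widetilde F=P+P'+T_{\lambda z}^k\nabla H,\qquad
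		P\in\mathsf G_{r+1},\quad P'\in\mathsf G_k,\quad\lVert P'\rVert\leq C/\lambda.
	\]
	By compactness, $C$ does not depend on $F$, $z$, or $\lambda$.
	If $T_0^k\widetilde F\in\Sigma_k$, then $P'+T_{\lambda z}^k\nabla H\in\Xi$.
	This contradicts \eqref{eq:gap} once $\lambda>C/\eta$.
	Every sufficiently large $\lambda$ therefore gives the required function.
\end{proof}

\subsection{Weighted particle systems}

For $\pi\in\Delta_N$ and $\mathbf x=(x_1,\ldots,x_N)\in\RR^{Nd}$, define
\[
	F_\pi^U(\mathbf x)\defeq\Bigl(G_U\Bigl(\sum_{l=1}^N\pi_l\delta_{x_l},x_j\Bigr)\Bigr)_{j=1}^N\in\RR^{Nd}.
\]
We allow zero weights and coinciding particles, so that the parameter set $\Delta_N\times B^N$ below is compact.

\begin{prop}\label{prop:particles}
	Suppose that Assumption~\ref{asmp:smooth}\textup{(ii)} holds, and fix $N\geq1$ and a closed ball $B$.
	There is $k$ such that the functions $U$ satisfying
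	\[
		T_{\mathbf x}^kF_\pi^U\notin\Sigma_k,\qquad\pi\in\Delta_N,\quad\mathbf x\in B^N,
	\]
	are dense in $C_b^\infty(\RR^d)$.
\end{prop}

\begin{proof}
	Apply Lemma~\ref{lem:codim} with $n=Nd$ and $c=N+n+1$.
	Let $\mathsf L$ be the space of polynomials on $\RR^d$ of degree at most $N(k+1)$.
	Its elements realize arbitrary derivatives of order at most $k$ at any $N$ or fewer distinct points.
	To see this, fix one of the points, and for each other point choose an affine function vanishing there but not at the fixed point.
	The product of their $(k+1)$st powers, multiplied by a suitable polynomial of degree at most $k$, has any prescribed derivatives up to order $k$ at the fixed point and vanishing ones at the others.

	For $h\in\mathsf L$, write $\nabla^\oplus h(\mathbf x)\defeq(\nabla h(x_j))_{j=1}^N$, and consider the algebraic set
	\[
		Y\defeq\bigl\{\bigl((P,\mathbf x),h\bigr)\in(\mathsf P_k^n\times\RR^n)\times\mathsf L:P+T_{\mathbf x}^k\nabla^\oplus h\in\Sigma_k\bigr\}.
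	\]
	Fix $(P,\mathbf x)$.
	For $1\leq i\leq c$, choose $h_i\in\mathsf L$ whose Taylor polynomial of order $k$ at every $x_j$ is
	\[
		\frac1{k_i+1}\sum_{l=1}^dy_l^{k_i+1}.
	\]
	The prescription is the same at each point, so it is consistent when particles coincide.
	We have $T_{\mathbf x}^k\nabla^\oplus h_i=S_i$.
	Thus the $h_i$ are linearly independent, and by Lemma~\ref{lem:codim} every translate of their span meets $Y_{(P,\mathbf x)}$ in a finite set.
	Each fiber of $Y$ therefore has codimension at least $c$.

	Given $U_0\in C_b^\infty(\RR^d)$, the map $(\pi,\mathbf x)\mapsto(T_{\mathbf x}^kF_\pi^{U_0},\mathbf x)$ is Lipschitz on $\Delta_N\times B^N\subset\RR^{N+n}$.
	By Lemma~\ref{lem:avoid}, almost every $h\in\mathsf L$ avoids all the fibers over its image.
	Fix $\chi\in C_c^\infty(\RR^d)$ equal to one near $B$.
	For each such $h$, the function $U=U_0+\chi h$ has the required property, and $h$ can be taken arbitrarily small.
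\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
	Let $\mathcal O$ consist of those $U\in\mathcal U$ for which (i) holds throughout a neighborhood of $U$ with a single integer.
	This set is open.
	To prove density, let $\mathcal N_0\subset\mathcal U$ be nonempty and open, and pick $U_0\in\mathcal N_0$.

	Let $B$ be the ball in Assumption~\ref{asmp:smooth}(iii), and let $\mathcal K$ be the closure in $C^\infty$ of $\{G(\nu,\cdot):\nu\in\SCP(B)\}$.
	This is a compact set of gradient fields.
	Apply Proposition~\ref{prop:frozen} to $\mathcal K+\nabla U_0$, and then Lemma~\ref{lem:zeros}.
	We obtain a nonempty open set $\mathcal N_1\subset\mathcal N_0$ and an integer $N\geq1$ such that $G_U(\nu,\cdot)$ has at most $N$ zeros in $B$ whenever $U\in\mathcal N_1$ and $\nu\in\SCP(B)$.
	If $\nu$ is critical for such a $G_U$, then $\lvert G(\nu,\cdot)\rvert=\lvert\nabla U\rvert<c_0$ $\nu$-almost everywhere.
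	Its support therefore lies in the interior of $B$ and consists of zeros of $G_U(\nu,\cdot)$.
	Hence $\nu$ is regular and has at most $N$ atoms.

	With this $N$, choose $U_1\in\mathcal N_1$ as in Proposition~\ref{prop:particles}.
	The family $\{F_\pi^{U_1}:\pi\in\Delta_N\}$ is compact in $C^\infty$.
	Lemma~\ref{lem:zeros} gives a neighborhood $\mathcal N_2\subset\mathcal N_1$ of $U_1$ and an integer $N'$ such that $F_\pi^U$ has at most $N'$ zeros in $B^N$ for all $U\in\mathcal N_2$ and $\pi\in\Delta_N$.
	Extend a weight vector with fewer than $N$ entries by zeros.
	A critical law with these weights determines a zero of $F_\pi^U$, obtained by listing its atoms and repeating the last one, and distinct laws give distinct zeros.
	Thus $\#\CC_\pi\leq N'$.
	Assertion (i) holds on $\mathcal N_2$ with the integer $\max\{N,N'\}$, so $U_1\in\mathcal O\cap\mathcal N_0$.

	Finally, for $U\in\mathcal O$, the set $\Csing$ is empty and every $\CC_\pi$ is finite.
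	Parts (ii) and (iii) of Theorem~\ref{thm:main} give assertion (ii).
\end{proof}

\appendix

\section{Proof of well-posedness}\label{sec:wellposed}

\begin{proof}[Proof of Proposition~\ref{prop:wellposed}]
	In both examples, $X\mapsto G_U(\Law(X),X)$ is Lipschitz on bounded subsets of the Banach space of bounded measurable maps $\Omega\to\RR^d$.
	Replace $V$ by its positive part in the position equation.
	Picard's theorem then gives a unique maximal solution in the space of bounded measurable states, and \eqref{eq:voc} shows that $V\geq0$.
	The same formulas give
	\[
		\lvert M_{t,i}\rvert\leq\lvert M_{0,i}\rvert+\rho_1\left(t\int_0^tg_{s,i}^2\dd s\right)^{1/2},\qquad
		V_{t,i}\geq\rho_2e^{-\rho_2t}\int_0^tg_{s,i}^2\dd s.
	\]
	Hence, whatever the size of the force,
	\[
		\lvert\dot X_{t,i}\rvert\leq\varepsilon^{-1/2}\lvert M_{0,i}\rvert+\rho_1\bigl(te^{\rho_2t}/\rho_2\bigr)^{1/2}.
	\]
	On bounded time intervals, this bounds $X$ uniformly, and then also $g$, $M$, and $V$.
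	The solution is therefore global.
	These bounds hold for any solution from $Z_0$, which gives uniqueness.

	The chain rule follows by differentiation under the expectation.
	Since $\mathsf d\geq0$, \eqref{eq:identity} shows that $Q_U(\mu_t^x)$ is bounded above.
	Put $q=1$ in Example~\ref{ex:linear}.
	In both examples, $Q_U(\nu)\geq c\int\lvert x\rvert^{2q}\dd\nu-C$ for some $c>0$, where in Example~\ref{ex:polynomial} we use $\deg W<2q$ and Young's inequality.
	Thus $Q_U$ is bounded below, and the position laws lie in a compact set $\HH=\{\nu:\int\lvert x\rvert^{2q}\dd\nu\leq C'\}$.
	Integrals of continuous functions that are $O(1+\lvert x\rvert^{2q-1})$ are bounded and continuous on $\HH$.
	This applies to the moments appearing in the polynomial force, and to $f_\nu(\xi)$ with a bound uniform in $\xi$.
	It follows, using dominated convergence in $\xi$ for the network, that $G_U$ is jointly continuous and has polynomial growth on $\HH\times\RR^d$.
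	Assumption~\ref{asmp:solution} holds with $K=\infty$.
\end{proof}

\section{Proof of sharpness of the criterion}\label{sec:sharp}

Smooth gradient flows with nonconvergent bounded orbits are classical \cite{PM}.
To obtain such an orbit for Adam, we prescribe the momentum and then recover the potential, as is done for a different purpose in \cite[Appendix~C]{HC}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
	For $t\geq3$, set
	\[
		m(t)\defeq\left(\frac1{t\log^2t},\frac{\cos\log t}t\right),\qquad g\defeq m+\frac{\dot m}{\rho_1},
	\]
	and let $v$ solve $\dot v=\rho_2(g^2-v)$ with $v(3)=0$.
	For each $j\geq0$, the $j$th derivatives of $m$ and $g$ are $O(t^{-1-j})$.
	Variation of constants in the differentiated equation gives $v^{(j)}=O(t^{-2-j})$.
	Define
	\[
		x_1(t)\defeq\int_t^\infty\frac{m_1}{\sqrt{v_1+\varepsilon}}\dd s,\qquad
		x_2(t)\defeq-\int_3^t\frac{m_2}{\sqrt{v_2+\varepsilon}}\dd s,\qquad
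		\Phi(t)\defeq-\int_t^\infty g\cdot\dot x\dd s.
	\]
	The function $x_1$ decreases to zero and has a smooth inverse $\tau$.
	The derivative of $x_2+\varepsilon^{-1/2}\sin\log t$ is $O(t^{-3})$, so $x_2$ is bounded and does not converge.

	For $0<y_1<x_1(3)$, put
	\[
		U_0(y)\defeq\Phi(t)+g_2(t)\bigl(y_2-x_2(t)\bigr),\qquad t=\tau(y_1),
	\]
	and put $U_0(y)\defeq0$ for $y_1\leq0$.
	Both $h=\Phi-g_2x_2$ and $h=g_2$ satisfy $h^{(j)}=O(t^{-1-j})$.
	Since $\partial_{y_1}=-t\log^2t\,\sqrt{v_1+\varepsilon}\,\partial_t$, the $j$th derivative of $h\circ\tau$ is $O(t^{-1}\log^{2j}t)$, which tends to zero as $y_1\downarrow0$.
	Thus $U_0$ is smooth on $\{y_1<x_1(3)\}$.
	Along the curve, $\partial_2U_0=g_2$ and $\partial_1U_0=(g\cdot\dot x-g_2\dot x_2)/\dot x_1=g_1$.

	Choose $t_1>3$ so large that \eqref{eq:rates} holds with $K=\sup_{t\geq t_1}\lvert g(t)\rvert$.
	The closure $A$ of $\{x(t):t\geq t_1\}$ is a compact subset of this half-plane.
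	With a cutoff, keep $U_0$ unchanged near $A$ and extend it smoothly so that it equals $\sqrt{1+\lvert y\rvert^2}$ outside a ball.
	The forces of $Q^{(1)}$ and $Q^{(2)}$ are $\nabla U_0(x)$ and $\nabla U_0(\bar\nu)+x-\bar\nu$, which agree at $\nu=\delta_x$.
	Hence $Z_t=(x,m,v)(t_1+t)$ is a solution for both objectives.
	It satisfies Assumption~\ref{asmp:solution} with $\HH=\{\delta_y:y\in A\}$, and its position law does not converge.
	The first force is independent of the law and has at most countably many isolated zeros, so each $\CC_\pi$ is countable.
	The second has exactly one zero for each $\nu$, so all its critical laws are regular.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL}
M. Ancona and T. Letendre, \emph{Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields}, 2023, arXiv:2307.10659.

\bibitem{AB}
G. Andrews and J. M. Ball, \emph{Asymptotic behaviour and changes of phase in one-dimensional nonlinear viscoelasticity}, J. Differential Equations \textbf{44} (1982), 306--341.

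\bibitem{BS}
J. M. Ball and Y. \c{S}eng\"ul, \emph{Quasistatic nonlinear viscoelasticity and gradient flows}, J. Dynam. Differential Equations \textbf{27} (2015), 405--442.

\bibitem{BB}
A. Barakat and P. Bianchi, \emph{Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization}, SIAM J. Optim. \textbf{31} (2021), 244--274.

\bibitem{BG}
A. Belotto da Silva and M. Gazeau, \emph{A general system of differential equations to model first-order adaptive algorithms}, J. Mach. Learn. Res. \textbf{21} (2020), no.~129, 1--42.

\bibitem{BN}
G. Binyamini and D. Novikov, \emph{Multiplicity operators}, 2013, arXiv:1309.1868.

\bibitem{CGW}
J. A. Carrillo, R. S. Gvalani, and J. Wu, \emph{An invariance principle for gradient flows in the space of probability measures}, J. Differential Equations \textbf{345} (2023), 233--284.

\bibitem{CB}
L. Chizat and F. Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, Advances in Neural Information Processing Systems, vol.~31, 2018.

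\bibitem{D}
L. van den Dries, \emph{Tame topology and o-minimal structures}, London Math. Soc. Lecture Note Ser., vol.~248, Cambridge University Press, 1998.

\bibitem{FR}
K. Fellner and G. Raoul, \emph{Stable stationary states of non-local interaction equations}, Math. Models Methods Appl. Sci. \textbf{20} (2010), 2267--2291.

\bibitem{GS}
L. Gass and M. Stecconi, \emph{The number of critical points of a Gaussian field: finiteness of moments}, 2023, arXiv:2305.17586.

\bibitem{HC}
E. Huffman and A. Cohen, \emph{Long-time behavior of zero-noise mean-field Adam}, 2026, arXiv:2611.01658.

\bibitem{K}
P. Kergin, \emph{A natural interpolation of $C^K$ functions}, J. Approx. Theory \textbf{29} (1980), 278--293.

\bibitem{KB}
D. P. Kingma and J. Ba, \emph{Adam: A method for stochastic optimization}, International Conference on Learning Representations, 2015.

\bibitem{MMN}
S. Mei, A. Montanari, and P.-M. Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proc. Natl. Acad. Sci. USA \textbf{115} (2018), E7665--E7671.

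\bibitem{MM}
C. A. Micchelli and P. Milman, \emph{A formula for Kergin interpolation in $\RR^k$}, J. Approx. Theory \textbf{29} (1980), 294--296.

\bibitem{N}
S. B. Nadler, Jr., \emph{Continuum theory: An introduction}, Marcel Dekker, New York, 1992.

\bibitem{NP}
A. Novick-Cohen and R. L. Pego, \emph{Stable patterns in a viscous diffusion equation}, Trans. Amer. Math. Soc. \textbf{324} (1991), 331--351.

\bibitem{PM}
J. Palis and W. de Melo, \emph{Geometric theory of dynamical systems: An introduction}, Springer, New York, 1982.

\bibitem{PP}
S. Park and R. L. Pego, \emph{Convergence and non-convergence in a nonlocal gradient flow}, 2023, arXiv:2308.04281.

\bibitem{PPP}
R. Petit, C. Poon, and G. Peyr\'e, \emph{On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities}, 2026, arXiv:2605.10775.

\bibitem{T}
J.-C. Tougeron, \emph{Id\'eaux de fonctions diff\'erentiables}, Springer, Berlin, 1972.

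\bibitem{WN}
B. Wang and N. Ning, \emph{On the convergence of continuous-time AdamW}, 2026, arXiv:2611.20437.

\end{thebibliography}

\end{document}
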